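\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}


\begin{document}

\title[Optimal Uniform Bounds for the Spectral Gap]{Optimal Uniform Bounds for the Spectral Gap of the M/G/1 Workload with Truncated Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the workload of an M/G/1 queue with capacity 1 in which excess work is discarded. Let $S$ be a service requirement truncated at 1 and let $\kappa=\E S^2/\E S$. We prove that the infimum over all arrival rates of the total variation spectral gap lies between $\kappa$ and $\frac{\pi^2}{2}\kappa$, and that both constants are best possible. Hence a class of service distributions has a gap that is uniform over the class and the arrival rate if and only if $\kappa$ is bounded away from zero on it. For the class $\P(S\ge\beta)\ge p$ with $0<\beta<1$, Kolb, Stadje and W\"ubker gave a lower bound for the gap which is smaller than $e^{-1/(p\beta)}$. We show that the smallest gap in this class is attained by a distribution with at most two atoms, and that it is asymptotic to $\pi^2\beta\sqrt p/(1+\sqrt p)$ as $\beta\to0$, uniformly in $p\in(0,1]$. For a fixed arrival rate, the slowest of all service distributions is deterministic.
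\end{abstract}

\maketitle

\section{Introduction}
This paper asks how slowly the workload of an $M/G/1$ queue with finite capacity can approach its stationary distribution $\Pi$ when the arrival rate is unknown and only partial information on the service times is available. Writing $V_t^x$ for the workload at time $t$ with initial value $x$, we put
\[
d(t)=\sup_{x\in[0,1]}\sup_{A}\bigl|\P(V_t^x\in A)-\Pi(A)\bigr|,\qquad
\rho(G,\lambda)=\limsup_{t\to\infty}d(t)^{1/t},
\]
where $A$ ranges over the Borel sets. As in \cite{KSW}, we call $1-\rho$ the \emph{spectral gap}. Here $\lambda>0$ is the intensity of the Poisson process of arrival times $T_1<T_2<\dots$, and $G$ is the law on $(0,\infty)$ of the i.i.d.\ service requirements $S_1,S_2,\dots$, which are independent of the arrivals.

\medskip
{\bf The model: truncated service.} Starting from $V_0^x=x\in[0,1]$, the workload decreases at unit speed while it is positive, and
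\[
V^x_{T_n}=\min\bigl(V^x_{T_n-}+S_n,\,1\bigr).
\]
This is Model 1 of \cite{KSW}, also known as the finite dam. Replacing $S_n$ by $S_n\wedge1$ does not change the process. We make this replacement once and for all, so that $G$ belongs to the set $\G$ of probability laws on $(0,1]$. With $S$ distributed according to $G$, let
\[
\kappa=\kappa(G)=\frac{\E S^2}{\E S}\in(0,1].
\]

\medskip
The closest earlier work is that of Kolb, Stadje and W\"ubker \cite{KSW}. Their main uniform estimate \cite[Theorem 2]{KSW} states that $1-\rho(G,\lambda)\ge e^{-\lambda_0}$ for all $\lambda$ whenever $G(\beta,1]\ge p$, where $\lambda_0>1/(p\beta)$ solves a transcendental equation. They also give the bound $1-\rho\ge e^{-\lambda}$ for all $G$ \cite[Proposition 1]{KSW}, and by \cite[Theorem 3]{KSW} no positive bound holds for all $\lambda$ and $G$ together. We know of no later improvement of these uniform estimates. Convergence rates for stochastically ordered processes on the half-line are treated in \cite{LMT}.

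For a \emph{given} pair $(G,\lambda)$ more is known. The workload is a L\'evy process with two-sided reflection (see the survey \cite{AAGP}), and its transient law can be expressed through scale functions \cite{Pi,MRS}. Bertoin \cite{Be} showed, under an absolute continuity assumption, that a spectrally one-sided L\'evy process killed outside an interval decays at a rate given by the first zero of the scale function in its parameter; see also \cite{KS,NY}. Aurzada and Dereich \cite{AD} estimate the logarithm of the probability of staying in an interval, up to constants, by an exponential change of measure and a truncated variance. The description of $\rho$ by a zero of the scale function in Lemma \ref{l:rate} below is what this theory suggests. We use it as a tool and claim no novelty for it.

Our contribution concerns the optimization over $\lambda$ and $G$. The main result is that for every $G\in\G$
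\begin{equation}\label{main}
\kappa(G)\ \le\ \inf_{\lambda>0}\bigl(1-\rho(G,\lambda)\bigr)\ \le\ \frac{\pi^2}{2}\,\kappa(G),
\end{equation}
and that neither $1$ nor $\pi^2/2$ can be improved. If $G[\beta,1]\ge p$, this gives
\[
1-\rho(G,\lambda)\ge \frac{2\beta\sqrt p}{1+\sqrt p}\qquad\text{for all }\lambda>0 .
\]
This bound exceeds $e^{-\lambda_0}$ for all $\beta$ and $p$, and it is within the factor $\pi^2/2$ of the best possible one.

The proofs start from the coupling of \cite{KSW}. The new steps are a symmetrization of the eigenvalue equation, which removes $\lambda$ from the problem, and a variational argument which identifies the slowest service distributions. Both use the log-concavity of the principal eigenfunction.

Section 2 contains the proof of \eqref{main} (Theorem \ref{t:main}), three examples, and the estimate $d(t)\le4e^{-\kappa t/2}$ together with a characterization of the classes having a uniform gap (Theorem \ref{t:time}). In Section 3 we determine the form of the slowest distributions in the class $G[\beta,1]\ge p$, $\beta<1$ (Theorem \ref{t:class}), and for a fixed arrival rate (Theorem \ref{t:fixed}), in each case with the exact asymptotics of the optimal bound. The bounded waiting time model of \cite{KSW} is not considered here.

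\section{Analysis of the spectral gap}
For later compactness arguments, in Subsections 2.1--2.3 we allow $G$ to be any probability law on $[0,1]$.

\subsection{The scale function}
For a function $f$ that vanishes on $(-\infty,0)$ let
\[
Lf(x)=f'(x)+\lambda\,\E\bigl[f(x-S)-f(x)\bigr],\qquad x>0.
\]
For $q\ge0$ put $W_q(x)=0$ if $x<0$ and
\begin{equation}\label{series}
W_q(x)=\sum_{n=0}^\infty\frac{(-\lambda)^n}{n!}\int_{[0,x]}(x-y)^ne^{(\lambda-q)(x-y)}\,G^{*n}(dy),\qquad x\ge0 .
\end{equation}
In the notation of \cite{Be} this is the scale function $W^{(-q)}$. It is locally Lipschitz on $[0,\infty)$, and termwise differentiation gives
\begin{equation}\label{ode}
W_q(0)=1,\qquad W_q'(x)=(\lambda-q)W_q(x)-\lambda\,\E W_q(x-S)\quad\text{for a.e. }x>0,
\end{equation}
that is, $LW_q=-qW_q$. By Gronwall's inequality, \eqref{ode} has only one locally absolutely continuous solution. The series converges locally uniformly, and $y\mapsto(x-y)_+^n$ is continuous for $n\ge1$. Therefore $W_q(x)$ is jointly continuous in $x\ge0$, $q$, $\lambda$ and $G$, where $G$ carries the weak topology. Define
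\[
\gamma=\gamma(G,\lambda)=\inf\{q\ge0:\ W_q\text{ has a zero in }[0,1]\}.
\]
If $G(0,1)=0$, then $W_q$ is an exponential function on $[0,1]$ and $\gamma=\infty$.

\begin{lemma}\label{l:W}
Let $G(0,1)>0$. Then $0<\gamma<\infty$, the function $W=W_\gamma$ is positive and log-concave on $[0,1)$, and $W(1)=0$. In particular, $\gamma$ is the smallest positive root of $q\mapsto W_q(1)$.
\end{lemma}

\begin{proof}
Integrating \eqref{ode} gives $W_0(x)=1+\lambda\int_0^x\P(S>x-y)W_0(y)\,dy$. By iteration $W_0\ge1$, so $\gamma>0$ by continuity. The function $u_q(x)=e^{(q-\lambda)x}W_q(x)$ satisfies
\begin{equation}\label{delay}
u_q'(x)=-\int_{[0,x]}u_q(x-s)\,\mu_q(ds),\qquad \mu_q(ds)=\lambda e^{(q-\lambda)s}G(ds).
\end{equation}
Choose $\delta\in(0,\frac12)$ with $G[\delta,1-\delta]>0$. If $q<\gamma$, then $u_q$ is positive and hence nonincreasing on $[0,1]$. Integration of \eqref{delay} over $[1-\delta,1]$ yields
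\[
0<u_q(1)\le u_q(1-\delta)\bigl(1-\delta\,\mu_q[\delta,1-\delta]\bigr).
\]
This is impossible for large $q$, so $\gamma<\infty$.

Write $u=u_\gamma$ and $\mu=\mu_\gamma$. By continuity, $u$ is nonnegative and nonincreasing on $[0,1]$ and has a first zero $a\in(0,1]$. Suppose $a<1$. Then $u=0$ on $[a,1]$, and \eqref{delay} gives $G(x-a,x)=0$ for a.e.\ $x\in(a,1)$. These open intervals cover $(0,1)$, contradicting $G(0,1)>0$. Thus $a=1$.

For the log-concavity we use an iteration familiar from the oscillation theory of delay equations \cite{GL}. On $[0,1)$ let
\[
r(x)=\frac1{u(x)}\int_{[0,x]}u(x-s)\,\mu(ds),\qquad
\mathcal Tf(x)=\int_{[0,x]}\exp\Bigl(\int_{x-s}^xf(y)\,dy\Bigr)\mu(ds).
\]
Then $r\ge0$ is locally bounded, $u(x)=\exp(-\int_0^xr)$, and $\mathcal Tr=r$. The map $\mathcal T$ preserves order, and it maps the class of nonnegative nondecreasing functions into itself. Hence $\mathcal T^n0$ increases to a nondecreasing function $r_\infty\le r$, and $\mathcal Tr_\infty=r_\infty$ by monotone convergence. It follows that $\exp(-\int_0^xr_\infty)$ solves \eqref{delay} on $[0,1)$ with initial value 1. By uniqueness it equals $u$. So $u$ and $W$ are log-concave.
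\end{proof}

\subsection{The coupling time and the rate of convergence}
Let $\bar d(t)$ be the supremum over $x,y$ of the total variation distance between the laws of $V_t^x$ and $V_t^y$. We recall (see \cite{LPW,KSW}) that
\begin{equation}\label{dbar}
\bar d(t)/2\le d(t)\le\bar d(t),\qquad \bar d(s+t)\le\bar d(s)\bar d(t).
\end{equation}
Put
\[
Y_t=t-\sum_{T_n\le t}S_n,\qquad R_t=\sup_{v\le t}Y_v-\inf_{v\le t}Y_v,\qquad
\tau_a^x=\inf\{t\ge0:x+Y_t\notin[0,a)\}.
\]
The set of $x$ with $\tau_a^x>t$ is an interval of length $(a-R_t)_+$, so that
\[
\int_0^a\P(\tau_a^x>t)\,dx=\E(a-R_t)_+ .
\]

Drive all workload processes by the same input, so that $V^0_t\le V_t^x\le V_t^1$. While $R_t<1$ we have
\[
V_t^0=\sup_{v\le t}Y_v-Y_t,\qquad V_t^1=1-Y_t+\inf_{v\le t}Y_v .
\]
At the first time when $R_t\ge1$, either $Y$ is at its running maximum and both workloads equal 0, or $Y$ has jumped to a new minimum and both equal 1. Consequently $V_t^1-V_t^0=(1-R_t)_+$ for all $t$. The means of two laws on $[0,1]$ differ by at most their total variation distance. Together with the coupling inequality and Markov's inequality, this gives for every $a>1$
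\begin{equation}\label{sandwich}
\int_0^1\P(\tau_1^x>t)\,dx\ \le\ \bar d(t)\ \le\ \P(R_t<1)\ \le\ \frac1{a-1}\int_0^a\P(\tau_a^x>t)\,dx .
\end{equation}

Since the law of $Y_t$ has an atom, we prove the next lemma directly instead of appealing to \cite{Be}.

\begin{lemma}\label{l:rate}
{\rm(a)} $\rho(G,\lambda)=\lim_{t\to\infty}\bar d(t)^{1/t}=e^{-\gamma}$.

{\rm(b)} Let $q\ge0$, and let $f$ vanish on $(-\infty,0)$ and be Lipschitz, nonnegative and not identically zero on $[0,1]$. If $f(1)=0$ and $Lf\ge-qf$ a.e.\ on $(0,1)$, then $\gamma\le q$.
\end{lemma}

\begin{proof}
Let $f$ be Lipschitz on $[0,a]$ and zero on $(-\infty,0)$, and let $x\in[0,a)$ and $\tau=\tau_a^x$. Integrating along the path between arrivals and compensating the jumps gives Dynkin's formula
\begin{equation}\label{dynkin}
\E\bigl[e^{q(t\wedge\tau)}f(x+Y_{t\wedge\tau})\bigr]=f(x)+\E\int_0^{t\wedge\tau}e^{qv}(Lf+qf)(x+Y_v)\,dv .
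\end{equation}
Lebesgue null sets do not matter here, because $Y$ moves at unit speed between its jumps. Note that $x+Y_\tau$ is either negative or equal to $a$.

For $f$ as in (b) and $a=1$, \eqref{dynkin} gives $f(x)\le e^{qt}\,\P(\tau_1^x>t)\max_{[0,1]}f$. By \eqref{sandwich},
\begin{equation}\label{liminf}
\liminf_{t\to\infty}\bar d(t)^{1/t}\ge e^{-q}.
\end{equation}
If $\gamma<\infty$, this applies to $f=W$ and $q=\gamma$.

If $0\le q<\gamma$, then $W_q$ is positive on $[0,a]$ for some $a>1$, and \eqref{dynkin} gives $e^{qt}\,\P(\tau_a^x>t)\min_{[0,a]}W_q\le W_q(x)$. By \eqref{sandwich}, $\limsup\bar d(t)^{1/t}\le e^{-q}$. In view of \eqref{dbar} this proves (a). Part (b) follows from (a) and \eqref{liminf}.
\end{proof}

\subsection{Lower and upper bounds for the exponent}
Let $K_0(0)=1$ and
\[
K_0(s)=\cos\frac{\pi}{\lceil1/s\rceil+1}\quad(0<s\le1),\qquad
K(s)=\begin{cases}K_0(s),&0\le s<\frac12,\\ 1-s,&\frac12\le s\le1.\end{cases}
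\]
Part (a) of the following lemma is the inequality of Boas and Kac \cite{BK}, whose short proof we include.

\begin{lemma}\label{l:K}
{\rm(a)} If $\varphi\in L^2(\mathbb R)$ is real and vanishes outside $[0,a]$, then
\[
\int\varphi(x)\varphi(x+s)\,dx\le K_0(s/a)\,\|\varphi\|_2^2,\qquad 0\le s\le a .
\]
{\rm(b)} For $s\in[0,1]$ and $\theta\in\mathbb R$,
\begin{align}
K(s)&\le\exp\Bigl(-\frac{\pi^2s^2}{2(1+2s)^2}\Bigr),\label{gauss}\\
e^{\theta s}K(s)&\le1-s+e^\theta s(1-s).\label{amgm}
\end{align}
\end{lemma}

\begin{proof}
(a) We may assume $a=1$ and $s>0$. Let $n=\lceil1/s\rceil$. For $x\in(0,s)$ the numbers $v_j=\varphi(x+js)$ vanish unless $0\le j<n$. The adjacency matrix of a path with $n$ vertices has largest eigenvalue $2\cos\frac\pi{n+1}$, so $\sum v_jv_{j+1}\le K_0(s)\sum v_j^2$. Now integrate over $x\in(0,s)$.

(b) Inequality \eqref{gauss} follows from $K\le K_0$, from $\lceil1/s\rceil+1\le(1+2s)/s$, and from $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$. We claim that
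\[
K(s)\le(1-s)^s .
\]
This is clear for $s\ge\frac12$. For $\frac13\le s<\frac12$ we have $K(s)=2^{-1/2}\le(1-s)^s$. For $s<\frac13$ it follows from \eqref{gauss}, because
\[
-s\log(1-s)\le\frac{s^2}{1-s}\le\frac32s^2\le\frac{9\pi^2}{50}s^2\le\frac{\pi^2s^2}{2(1+2s)^2}.
\]
Finally, apply $z^s\le1-s+sz$ to $z=e^\theta(1-s)$ to obtain \eqref{amgm}.
\end{proof}

The next proposition is the key estimate. It compares $L$ with a symmetric operator, in the spirit of the Donsker--Varadhan variational formula \cite{DV}. The density $m$ in the proof is familiar as the stationary density of a L\'evy process conditioned to stay in an interval \cite{La}.

\begin{prop}\label{p:lower}
For all $\lambda>0$ and $\theta\in\mathbb R$,
\begin{equation}\label{lower}
\gamma(G,\lambda)\ge\theta+\lambda-\lambda\,\E\bigl[e^{\theta S}K(S)\bigr].
\end{equation}
In particular, if $G(0,1)>0$, then for every arrival rate
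\begin{equation}\label{free}
\E\bigl[e^{\gamma S}K(S)\bigr]\ge1 .
\end{equation}
\end{prop}

\begin{proof}
We may assume $G(0,1)>0$. Let $W=W_\gamma$ and
\[
Z=\int_0^1W(x)W(1-x)\,dx,\qquad m(x)=\frac{W(x)W(1-x)}Z .
\]
Then $m$ is a probability density on $[0,1]$ with $m(0)=0$. On the set $D=\{(x,s):s\ge0,\ 0<x<1-s\}$ define the finite measure
\[
Q(dx,ds)=\frac\lambda Z\,W(x)W(1-x-s)\,dx\,G(ds).
\]
The images of $Q$ under $(x,s)\mapsto x$ and $(x,s)\mapsto x+s$ have the densities
\[
n_0(y)=\frac\lambda ZW(y)\,\E W(1-y-S),\qquad n_1(y)=\frac\lambda ZW(1-y)\,\E W(y-S)
\]
on $(0,1)$. By \eqref{ode}, $m'=n_0-n_1$ a.e. Integration gives the level crossing identity
\begin{equation}\label{cross}
m(y)=Q\{(x,s):x\le y<x+s\},\qquad 0<y<1 .
\end{equation}

Consider
\[
g(x)=\theta x+\frac12\log\frac{W(x)}{W(1-x)},\qquad 0<x<1.
\]
This function is locally Lipschitz, and
\[
g'(x)m(x)=\theta m(x)+\frac{W'(x)W(1-x)+W(x)W'(1-x)}{2Z}
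\]
is bounded. Hence \eqref{cross}, Fubini's theorem and \eqref{ode} yield
\begin{align*}
\int_D\bigl(g(x+s)-g(x)\bigr)dQ&=\int_0^1g'(y)m(y)\,dy
=\theta+\frac1Z\int_0^1W'(y)W(1-y)\,dy\\
&=\theta+\lambda-\gamma-Q(D).
\end{align*}
On the other hand, by the definitions of $g$ and $Q$,
\[
\int_De^{g(x+s)-g(x)}\,dQ=\lambda\,\E\bigl[e^{\theta S}k(S)\bigr],\qquad
k(s)=\int_0^{1-s}\sqrt{m(x)m(x+s)}\,dx .
\]
The inequality $e^z\ge1+z$ now gives $\lambda\E[e^{\theta S}k(S)]\ge\theta+\lambda-\gamma$.

It remains to show $k\le K$. For $s<\frac12$ this is Lemma \ref{l:K}(a) with $\varphi=\sqrt m$. The density $m$ is symmetric about $\frac12$, and it is log-concave by Lemma \ref{l:W}. So it is nondecreasing on $[0,\frac12]$, where its average is 1. For $s\ge\frac12$ the Cauchy--Schwarz inequality and the symmetry therefore give
\[
k(s)\le\int_0^{1-s}m(x)\,dx\le1-s .
\]
This proves \eqref{lower}. The choice $\theta=\gamma$ gives \eqref{free}.
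\end{proof}

\begin{prop}\label{p:upper}
Let $G(0,1)>0$ and $\lambda_G=\pi/\E\sin\pi S$. Then
\begin{equation}\label{upper}
\gamma(G,\lambda_G)\le\lambda_G\,\E\bigl[1-\mathbf 1_{\{S<1\}}\cos\pi S\bigr]\le\frac{\pi^2}2\,\frac{\kappa}{1-\kappa}.
\end{equation}
\end{prop}

\begin{proof}
Let $f(x)=\mathbf 1_{[0,1]}(x)\sin\pi x$. For $x\in(0,1)$ and $s\in[0,1]$ we have $f(x-s)\ge\mathbf 1_{\{s<1\}}\sin\pi(x-s)$. Hence
\[
Lf(x)\ge\bigl(\pi-\lambda\E\sin\pi S\bigr)\cos\pi x-\lambda\,\E\bigl[1-\mathbf 1_{\{S<1\}}\cos\pi S\bigr]\sin\pi x .
\]
For $\lambda=\lambda_G$ the first term vanishes, and Lemma \ref{l:rate}(b) gives the first inequality. The second follows from $1-\mathbf 1_{\{s<1\}}\cos\pi s\le\pi^2s^2/2$ and $\sin\pi s\ge\pi s(1-s)$ on $[0,1]$.
\end{proof}

\subsection{Uniformity in the arrival rate}
We can now prove the main result.

\begin{theorem}\label{t:main}
For every $G\in\G$,
\[
\kappa(G)\le\inf_{\lambda>0}\bigl(1-\rho(G,\lambda)\bigr)\le\frac{\pi^2}2\,\kappa(G).
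\]
The factor $1$ on the left cannot be replaced by a larger constant, and the factor $\pi^2/2$ on the right cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
If $G=\delta_1$, then $\rho=0$ and $\kappa=1$. Otherwise $G(0,1)>0$, and \eqref{free} and \eqref{amgm} give
\[
1\le1-\E S+e^\gamma\,\E[S(1-S)].
\]
Thus $\rho=e^{-\gamma}\le\E[S(1-S)]/\E S=1-\kappa$ for every $\lambda$.

For the upper bound let $c=\pi^2/2$. From \eqref{upper}, the inequality $1-e^{-y}\le y/(1+y/2)$ for $y\ge0$, and $c\ge2$ we get
\[
1-\rho(G,\lambda_G)\le\frac{c\kappa}{1-\kappa+c\kappa/2}\le c\kappa .
\]
The optimality of the constants is shown by Examples 1 and 2 below.
\end{proof}

{\bf Remarks.} 1. For an untruncated service requirement $S_1$, the lower bound reads $1-\rho\ge\E(S_1\wedge1)^2/\E(S_1\wedge1)$. No moment or smoothness condition is needed.

2. The number $\kappa/2$ is the mean of the stationary residual life of $S$. By Theorem \ref{t:main} this quantity alone determines the worst gap over all arrival rates up to the factor $\pi^2/2$.

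\subsection{Some special cases}\mbox{}

{\bf Example 1.} Let $G=\delta_s$ with $s\to0$, so that $\kappa=s$. By \eqref{free} and \eqref{gauss},
\[
\gamma(\delta_s,\lambda)\ge\frac{\pi^2s}{2(1+2s)^2}\qquad\text{for all }\lambda .
\]
Hence $\inf_\lambda(1-\rho)/\kappa\to\pi^2/2$.

\medskip
{\bf Example 2.} Let $G=s^{3/2}\delta_1+(1-s^{3/2})\delta_s$ with $s\to0$. Then
\[
\kappa\sim\sqrt s,\qquad\lambda_G\sim1/s,\qquad\E\bigl[1-\mathbf 1_{\{S<1\}}\cos\pi S\bigr]\sim s^{3/2}.
\]
The first inequality in \eqref{upper} gives $1-\rho(G,\lambda_G)\le\gamma(G,\lambda_G)\le(1+o(1))\sqrt s$. Hence $\inf_\lambda(1-\rho)/\kappa\to1$.

\medskip
{\bf Example 3.} For $G=\delta_s$ with $0<s<1$ the worst arrival rate can be found exactly. By \eqref{series},
\[
W_q(1)=e^{\lambda-q}P_s\bigl(\lambda e^{(q-\lambda)s}\bigr),\qquad
P_s(z)=\sum_{0\le n<1/s}\frac{(-z)^n(1-ns)^n}{n!}.
\]
Since $W_0(1)>0$ for every $\lambda$, the polynomial $P_s$ is positive on $(0,1/(es)]$, which is the range of $\lambda\mapsto\lambda e^{-\lambda s}$. By Lemma \ref{l:W} it has a smallest positive zero $z_s$, and
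\begin{equation}\label{MD1}
\gamma(\delta_s,\lambda)=\lambda+\frac1s\log\frac{z_s}\lambda,\qquad
\min_{\lambda>0}\gamma(\delta_s,\lambda)=\frac1s\log(esz_s).
\end{equation}
The minimum is attained exactly at load one, that is, at $\lambda=1/s$. For $s\ge\frac12$ we have $z_s=1/(1-s)$.

\subsection{When the spectral gap is uniform}
The quantity $\kappa$ also controls the distance to equilibrium at finite times.

\begin{theorem}\label{t:time}
For all $G\in\G$ and $t>0$,
\begin{equation}\label{time}
\frac12\Bigl(1-\frac{\pi^2}2\kappa\Bigr)_+^{\,t}\ \le\ \sup_{\lambda>0}d(t)\ \le\ 4e^{-\kappa t/2}.
\end{equation}
For a nonempty class $\mathcal H\subset\G$ the following are equivalent:
\begin{itemize}
\item[(i)] $\sup_{G\in\mathcal H,\,\lambda>0}\rho(G,\lambda)<1$;
\item[(ii)] $\sup_{G\in\mathcal H,\,\lambda>0}d(t)\to0$ as $t\to\infty$;
\item[(iii)] $\inf_{G\in\mathcal H}\kappa(G)>0$.
\end{itemize}
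\end{theorem}

\begin{proof}
The equivalences follow from Theorem \ref{t:main} and \eqref{time}. By \eqref{dbar} and Lemma \ref{l:rate}, $\rho^t=\lim_n\bar d(nt)^{1/n}\le\bar d(t)\le2d(t)$. So the lower bound in \eqref{time} also follows from Theorem \ref{t:main}.

For the upper bound let $a=\sqrt2$ and $\theta=\kappa/2\le\frac12$. We have $K_0(y)\le1-y^2$ for $0\le y\le1/\sqrt2$. For $y<\frac12$ this is \eqref{amgm} with exponent zero, and for the remaining $y$ we have $K_0(y)=\frac12$. The function
\[
\chi(s)=\frac{e^{\theta s}(1-s^2/2)-1}{s}
=\theta-\sum_{n\ge1}\frac{\theta^{n-1}}{(n-1)!}\Bigl(\frac12-\frac{\theta^2}{n(n+1)}\Bigr)s^n
\]
is concave on $[0,1]$, and $\chi(\kappa)\le0$ because $\theta\kappa=\kappa^2/2$. The law $sG(ds)/\E S$ has mean $\kappa$, so Jensen's inequality gives $\E[S\chi(S)]\le0$. Therefore
\begin{equation}\label{contract}
\E\bigl[e^{\theta S}K_0(S/a)\bigr]\le\E\bigl[e^{\theta S}(1-S^2/2)\bigr]\le1 .
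\end{equation}

On the real space $L^2(0,a)$, with functions extended by zero, define
\[
U_tf(x)=f(x+t),\qquad Bf(x)=\lambda\,\E\bigl[e^{\theta S}f(x-S)\bigr],
\]
\[
M_tf(x)=\E\bigl[e^{-\theta Y_t}f(x+Y_t);\ \tau_a^x>t\bigr].
\]
The shifts $U_t$ form a strongly continuous contraction semigroup, whose generator we call $A$. The operator $B$ is bounded, and $\langle Bf,f\rangle\le\lambda\|f\|_2^2$ by Lemma \ref{l:K}(a) and \eqref{contract}. Conditioning on the arrivals in $[0,t]$ gives
\[
M_t=e^{-(\theta+\lambda)t}\Bigl(U_t+\sum_{n\ge1}\int_{0<t_1<\dots<t_n<t}U_{t_1}BU_{t_2-t_1}\cdots BU_{t-t_n}\,dt_1\cdots dt_n\Bigr).
\]
The expression in parentheses is the Dyson--Phillips series of the semigroup generated by $A+B$ (see \cite[Section III.1]{EN}). Thus $e^{\theta t}M_t$ has the dissipative generator $A+B-\lambda$, and $\|M_t\|\le e^{-\theta t}$. With $e_\pm(x)=e^{\pm\theta x}$ we obtain
\[
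\int_0^a\P(\tau_a^x>t)\,dx=\langle e_-,M_te_+\rangle\le e^{-\theta t}\|e_-\|_2\|e_+\|_2=\frac{\sinh\theta a}{\theta}\,e^{-\theta t}.
\]
Now use \eqref{sandwich} and
\[
\frac{\sinh\theta a}{\theta(a-1)}\le\frac{2\sinh(1/\sqrt2)}{\sqrt2-1}<4 .\qedhere
\]
\end{proof}

\section{Results for the slowest service distributions}
In this section we minimize $\gamma$ over classes of service distributions. It is convenient to regard $\gamma$ as a function of the nonzero finite measure $\nu=\lambda G$ on $[0,1]$.

\subsection{A necessary condition for a minimum}
If $\gamma(\nu)<\infty$, let $W=W_\gamma$ and define
\[
h(s)=\frac{(W*W)(1-s)}{(W*W)(1)},\qquad0\le s\le1 .
\]
This function is continuous on $[0,1]$ and positive on $[0,1)$, with $h(0)=1$ and $h(1)=0$.

\begin{lemma}\label{l:var}
{\rm(a)} The function $h$ is strictly log-concave on $[0,1)$. Hence there is a point $\sigma\in[0,1)$ such that $h$ increases strictly on $[0,\sigma]$ and decreases strictly on $[\sigma,1]$.

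{\rm(b)} If $\nu$ minimizes $\gamma$ over a convex set $\mathcal N$ of nonzero finite measures and $\gamma(\nu)<\infty$, then
\[
\int(1-h)\,d\tilde\nu\ge\int(1-h)\,d\nu\qquad\text{for all }\tilde\nu\in\mathcal N .
\]

{\rm(c)} If $\lambda_n\to\lambda>0$ and $G_n\to G$ weakly, then $\gamma(G,\lambda)\le\liminf\gamma(G_n,\lambda_n)$.
\end{lemma}

\begin{proof}
(a) We follow the standard transport proof of the Pr\'ekopa--Leindler inequality (see \cite{Ga}) and check that it is strict here. Let $C=W*W$, $0<x_0<x_1\le1$ and $\bar x=(x_0+x_1)/2$. For $i=0,1$ the function $F_i(y)=W(y)W(x_i-y)$ is positive and continuous on $(0,x_i)$. Define $y_i:(0,1)\to(0,x_i)$ by $\int_0^{y_i(t)}F_i=tC(x_i)$, so that $F_i(y_i)y_i'=C(x_i)$. Put $y=(y_0+y_1)/2$. Since $W$ is log-concave,
\begin{align*}
C(\bar x)=\int_0^1W(y)W(\bar x-y)\,y'\,dt&\ge\int_0^1\sqrt{F_0(y_0)F_1(y_1)}\;\frac{y_0'+y_1'}2\,dt\\
&>\int_0^1\sqrt{F_0(y_0)y_0'\,F_1(y_1)y_1'}\,dt=\sqrt{C(x_0)C(x_1)} .
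\end{align*}
The second inequality is strict because $\int_0^1y_0'=x_0\ne x_1=\int_0^1y_1'$. As $C$ is continuous, it is strictly log-concave on $(0,1]$.

(b) Let $\nu_\epsilon=\nu+\epsilon(\tilde\nu-\nu)$ for $0<\epsilon<1$, and let $W^\epsilon$ be the function \eqref{series} for $\nu_\epsilon$ with $q=\gamma(\nu)$. Since $\gamma(\nu_\epsilon)\ge\gamma(\nu)$, we have $W^\epsilon(1)\ge0$. Integrate the derivative of $W^\epsilon(x)W(1-x)$ over $[0,1]$, using \eqref{ode} and $W(1)=0$. This gives
\[
W^\epsilon(1)=\epsilon\int\bigl[(W^\epsilon*W)(1)-(W^\epsilon*W)(1-s)\bigr](\tilde\nu-\nu)(ds).
\]
Divide by $\epsilon$ and let $\epsilon\to0$. The claim follows, since $W^\epsilon\to W$ uniformly on $[0,1]$.

(c) Suppose $\gamma(G_n,\lambda_n)\to q<\infty$ along a subsequence. By Lemma \ref{l:W} and joint continuity, the function $W_q$ belonging to $(G,\lambda)$ vanishes at 1. Hence $\gamma(G,\lambda)\le q$.
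\end{proof}

\subsection{Distributions with prescribed mass above a level}
For $0<\beta<1$ and $0<p\le1$ let
\[
\G_{\beta,p}=\{G\in\G:G[\beta,1]\ge p\},\qquad
\Gamma(\beta,p)=\inf_{G\in\G_{\beta,p},\ \lambda>0}\gamma(G,\lambda).
\]
Thus $e^{-\Gamma(\beta,p)}$ is the best upper bound for $\rho$ that holds uniformly on $\G_{\beta,p}$ and in $\lambda$.

\begin{theorem}\label{t:class}
Let $0<\beta<1$, $0<p\le1$ and $s_0=\beta\sqrt p/(1+\sqrt p)$.
\begin{itemize}
\item[(a)] The smallest gap satisfies $2s_0\le1-e^{-\Gamma(\beta,p)}\le\pi^2s_0$.
\item[(b)] The infimum $\Gamma(\beta,p)$ is attained. Every minimizing pair $(G,\lambda)$ has
\[
G=p\,\delta_\beta+(1-p)\,\delta_\sigma\qquad\text{for some }\sigma\in(0,\beta).
\]
In particular $\Gamma(\beta,1)=\beta^{-1}\log(e\beta z_\beta)$, with $z_\beta$ as in Example 3.
\item[(c)] We have
\[
\frac{\pi^2s_0}{(1+2\beta)(1+3\beta)}\le\Gamma(\beta,p)\le\frac{\pi^2s_0}{1-2s_0}.
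\]
Hence both $\Gamma(\beta,p)$ and $1-e^{-\Gamma(\beta,p)}$ equal $\pi^2s_0(1+O(\beta))$ as $\beta\to0$, uniformly in $p$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $G\in\G_{\beta,p}$ we have $\E(S-s_0)^2\ge p(\beta-s_0)^2=s_0^2$, which means that $\kappa(G)\ge2s_0$. Equality holds for $G_0=p\delta_\beta+(1-p)\delta_{s_0}$. Now apply Theorem \ref{t:main}.

(b) We minimize over $\lambda>0$ and over the weakly compact set $\overline\G_{\beta,p}$ of all laws on $[0,1]$ with $G[\beta,1]\ge p$. The infimum is finite by Lemma \ref{l:W}. Using $K\le1$ in \eqref{lower}, with $\theta=-1$ and with $\theta=\log(1/\lambda)$, we get
\[
\gamma\ge\lambda p(1-e^{-\beta})-1,\qquad\text{and}\qquad\gamma\ge\log(1/\lambda)-1\quad\text{if }\lambda\le1 .
\]
So $\lambda$ may be restricted to a compact subset of $(0,\infty)$, and a minimizer exists by Lemma \ref{l:var}(c).

Let $(G,\lambda)$ be any minimizer, and let $h$ and $\sigma$ be as in Lemma \ref{l:var}. The measures $\tilde\lambda\tilde G$ with $\tilde\lambda>0$ and $\tilde G\in\overline\G_{\beta,p}$ form a convex set. Varying $\tilde\lambda$ and $\tilde G$ separately in Lemma \ref{l:var}(b) gives
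\begin{equation}\label{foc}
1=\int h\,dG=\max_{\tilde G\in\overline\G_{\beta,p}}\int h\,d\tilde G .
\end{equation}
If $\sigma\ge\beta$, then the maximum is $h(\sigma)>h(0)=1$, which contradicts \eqref{foc}. So $\sigma<\beta$. For $\tilde G\in\overline\G_{\beta,p}$ we then have
\[
\int h\,d\tilde G\le\tilde G[\beta,1]\,h(\beta)+\tilde G[0,\beta)\,h(\sigma)\le p\,h(\beta)+(1-p)\,h(\sigma),
\]
with equality throughout if and only if $\tilde G=p\delta_\beta+(1-p)\delta_\sigma$. Hence $G$ is this law. If $\sigma=0$, then $\int h\,dG=ph(\beta)+1-p<1$, again contradicting \eqref{foc}. Thus $0<\sigma<\beta$ and $G\in\G_{\beta,p}$. The formula for $p=1$ follows from \eqref{MD1}.

(c) The upper bound is Proposition \ref{p:upper} for $G_0$. For the lower bound take a minimizer and put
\[
c=\frac{\pi^2}{2(1+2\beta)^2},\qquad y=\frac{\Gamma(\beta,p)}{2c},\qquad b=\sqrt{1+c\beta^2}.
\]
By (b), $S\le\beta$ and $\P(S=\beta)=p$. So \eqref{free} and \eqref{gauss} give
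\[
1\le\E e^{2cyS-cS^2}=e^{cy^2}\,\E e^{-c(S-y)^2}\le e^{cy^2}\Bigl(1-p\bigl(1-e^{-c(\beta-y)^2}\bigr)\Bigr).
\]
Taking logarithms, we find $cy^2\ge p(1-e^{-c(\beta-y)^2})$. If $y\le\beta$, the inequality $1-e^{-z}\ge z/(1+z)$ yields $by\ge\sqrt p\,(\beta-y)$, and therefore
\[
y\ge\frac{\beta\sqrt p}{b+\sqrt p}\ge\frac{s_0}b .
\]
If $y>\beta$, then $y\ge s_0/b$ holds trivially. Thus $\Gamma(\beta,p)\ge\pi^2s_0/((1+2\beta)^2b)$. Finally,
\[
(1+2\beta)^2b^2=(1+2\beta)^2+\pi^2\beta^2/2\le(1+3\beta)^2 .
\]
The asymptotic statement follows because $2s_0\le\beta$.
\end{proof}

{\bf Remarks.} 1. Since $2s_0\ge p\beta>e^{-1/(p\beta)}>e^{-\lambda_0}$, part (a) improves \cite[Theorem 2]{KSW} for all $\beta$ and $p$. For $\beta=p=0.1$ the earlier bound for the gap is below $e^{-100}$, while (c) places the optimal bound between $0.14$ and $0.23$.

2. Theorem 2 of \cite{KSW} is stated for the slightly smaller class $G(\beta,1]\ge p$. The infimum over that class is again $\Gamma(\beta,p)$. Indeed, integrating the derivative of $W_q(x)W(1-x)$ gives $W_q(1)=(\gamma-q)(W_q*W)(1)$, which is negative for $q$ slightly above $\gamma$. This sign persists when the atom at $\beta$ of a minimizer is moved slightly to the right.

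3. For $p<1$, part (b) reduces the computation of $\Gamma(\beta,p)$ to minimizing, over $\lambda$ and $\sigma$, the first root in $q$ of $W_q(1)$, which by \eqref{series} is then a finite sum. We do not have a closed formula for the minimizing pair.

\subsection{Fixed arrival rate}
The last result improves the bound $\rho\le1-e^{-\lambda}$ of \cite[Proposition 1]{KSW} and gives the exact asymptotics of the best bound.

\begin{theorem}\label{t:fixed}
Let $\lambda>0$. Then $\rho(G,\lambda)\le\lambda/(1+\lambda)$ for all $G\in\G$. The maximum of $\rho(\cdot,\lambda)$ over $\G$ is attained, and every maximizer is a point mass $\delta_\sigma$ with $0<\sigma<1$. Moreover,
\[
\min_{G\in\G}\bigl(1-\rho(G,\lambda)\bigr)\sim\frac{\pi^2}{2\lambda}\qquad\text{as }\lambda\to\infty .
\]
\end{theorem}

\begin{proof}
With $z=e^\theta$, the right-hand side of \eqref{amgm} is $1+(z-1)s-zs^2$, which is at most $1+(z-1)^2/(4z)$. Taking $z=1+2/\lambda$ in \eqref{lower} gives
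\[
\gamma\ge\log\frac{\lambda+2}\lambda-\frac1{\lambda+2}\ge\log\frac{\lambda+1}\lambda .
\]
This is the first claim.

By Lemma \ref{l:var}(c), $\gamma(\cdot,\lambda)$ attains a finite minimum $\gamma_\lambda$ over all laws on $[0,1]$. By Lemma \ref{l:var}(b), a minimizer $G$ maximizes $\int h\,d\tilde G$ over all such laws, so $G=\delta_\sigma$. Since $\gamma_\lambda<\infty$, we have $0<\sigma<1$.

For $\lambda\ge\pi$ choose $s\in(0,\frac12]$ with $\sin\pi s=\pi/\lambda$. Proposition \ref{p:upper} applied to $\delta_s$ gives
\[
\gamma_\lambda\le\lambda-\sqrt{\lambda^2-\pi^2}\sim\frac{\pi^2}{2\lambda}.
\]
By Theorem \ref{t:main}, $\sigma=\kappa(\delta_\sigma)\le\gamma_\lambda\to0$, so that $c=\pi^2/(2(1+2\sigma)^2)\to\pi^2/2$. Take $\theta=2c/\lambda$. By \eqref{gauss}, $e^{\theta\sigma}K(\sigma)\le e^{\theta\sigma-c\sigma^2}\le e^{c/\lambda^2}$, and \eqref{lower} gives
\[
\gamma_\lambda\ge\frac{2c}\lambda-\lambda\bigl(e^{c/\lambda^2}-1\bigr)\sim\frac{\pi^2}{2\lambda}.
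\]
Since $1-e^{-\gamma_\lambda}\sim\gamma_\lambda$, the proof is complete.
\end{proof}

\end{document}
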